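# Linear Encoders Are Asymptotically Optimal among Continuous Encoders for Scalar Delay Recovery with Minimal State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models usually pass each input through a nonlinear encoder before it enters a linear recurrence. Can this encoder make the recurrent memory more robust? We study worst-case recovery of a bounded scalar input at a fixed lag $L$ from $L+1$ real states, the fewest that any continuous encoder can use, when the states are read with noise $\sigma$. We prove that a bounded continuous encoder with error $\varepsilon=o(1/\log(1/\sigma))$ can be replaced by a linear encoder and a linear readout with error $(1+o(1))\varepsilon$. This holds for every stable linear contraction and requires no smoothness. In this regime, Maruyama's accuracy–noise formula for equally spaced traces therefore remains asymptotically exact for continuous encoders. For diagonal recurrences of this dimension with continuous encoders, as $\sigma\to0$, his equally spaced spectrum is within a factor $e$ of the best nonnegative spectrum. His circular spectrum is asymptotically optimal among complex spectra, including the constant. The respective errors have order $\sigma^{1/(L+1)}$ and $\sigma^{(L+1)/(2L+1)}$. The obstruction is topological: a discontinuous encoder achieves error $O(\sigma)$ with the same number of states, and the linearization theorem fails with twice as many states.

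## 1 Introduction

A linear recurrence followed by a nonlinear readout can approximate any fading-memory operator (Boyd and Chua, 1985), even when the recurrence is diagonal (Grigoryeva and Ortega, 2018). The quantitative difficulty is to extract a recent input window from a state known only to finite precision.

Maruyama (2026) makes this difficulty explicit for $L+1$ exponential traces with eigenvalues $0,\delta,\ldots,L\delta$. Suppose that all traces receive the same input in $[-1,1]$ and are read with error at most $\sigma$. For $0<\delta<1/[L(L+1)]$, his Theorem 7 shows that the best readout recovers lag $L$ with worst-case error

$$
\min\{1,\beta_\delta+a_\delta\sigma\},\qquad 
\beta_\delta=\prod_{i=1}^L(1-i\delta)^{-1}-1,\qquad a_\delta=\frac{2^L}{L!\,\delta^L}. \tag{1}
$$

Balancing the two terms gives error of order $\sigma^{1/(L+1)}$. Thus $P$ bits of precision per state yield about $P/(L+1)$ bits of the delayed input, whereas a shift register yields $P$.

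Formula (1) optimizes the readout but fixes the spectrum and the input map. A trained model can change both:

$$
s_t=As_{t-1}+b(x_t),\qquad y_t=\Phi(s_t+\eta_t),\qquad \|\eta_t\|\le\sigma. \tag{2}
$$

There is a classical reason to expect a large gain from the encoder $b$. A long folded curve in a bounded region transmits a scalar much more accurately than a straight segment does (Shannon, 1949). Is the loss of precision in (1) merely the result of using a straight segment?

We show that it is not. With $L+1$ states and small error, a continuous encoder can be replaced by one of its own chords at asymptotically no cost. The encoder may depend on $\sigma$, fold at arbitrarily fine scales, and be nowhere differentiable.

The proof views the state as a sum of $L+1$ curves, one for each recent input, plus a perturbation. If the chords were poorly conditioned, a small tilt would make all the curves return to their starting height in a common direction. A degree argument shows that this is incompatible with accurate recovery.

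Our contributions, all for scalar inputs, bounded encoders and a fixed lag $L$, are as follows.

- We prove that continuous encoders gain at most a factor $1+o(1)$ over linear ones when there are $L+1$ states and the error is $o(1/\log(1/\sigma))$. The recurrence may be any stable linear contraction.
- We optimize jointly over diagonal spectra, continuous encoders and readouts in this dimension. As $\sigma\to0$, we determine the optimum within a factor $e$ for nonnegative spectra, and asymptotically exactly for complex spectra.
- We show that continuity and a restriction on the dimension are both necessary. Jumps reduce the error to order $\sigma$. With $2L+2$ states, a continuous encoder can square the error of the best linear one, up to a constant.

Section 2 defines the model. Section 3 states the linearization and separation results, Section 4 develops the topological mechanism, and Section 5 optimizes the spectrum and discusses earlier work. Section 6 concludes. All proofs appear in Appendix A.

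## 2 Preliminaries

**Encoded state space models.** Fix $L\ge1$ and $0<\sigma\le1/2$. Let $V$ be a real normed space of dimension $n$. A *stable contraction* is a linear map $A:V\to V$ with $\|A\|\le1$ and spectral radius less than one. An *encoder* is a map $b:[-1,1]\to V$ with $\|b(x)\|\le1$. This normalization prevents the encoder from suppressing noise by rescaling. The encoder is *linear* if $b(x)=xw$.

For a history $u\in[-1,1]^{\mathbb N_0}$, with $u_0$ the current input, the state in (2) is

$$
S(u)=\sum_{r\ge0}A^rb(u_r).
$$

A *diagonal bank* has $A=\operatorname{diag}(\lambda_0,\ldots,\lambda_{n-1})$, with $|\lambda_i|<1$ and nonreal eigenvalues in conjugate pairs. Its state space consists of the vectors in $\mathbb C^n$ whose entries are real at real eigenvalues and conjugate at paired ones. This space has real dimension $n$, and we give it the maximum modulus norm. The *shared encoder* is $b_{\rm sh}(x)=x\mathbf 1$.

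**Recovery error.** Allowing arbitrary readouts $\Phi:V\to\mathbb R$, define

$$
\mathcal E(A,b,\sigma)=\inf_\Phi\ \sup_{u,\ \|\eta\|\le\sigma}|\Phi(S(u)+\eta)-u_L|.
$$

The following standard reformulation removes the readout.

**Lemma 1 (Confusable histories).** *We have*

$$
\mathcal E(A,b,\sigma)=\tfrac12\sup\Big\{\max_{0\le j\le L}|u_j-v_j|:\ \|S(u)-S(v)\|\le2\sigma\Big\}. \tag{3}
$$

*On a diagonal bank, no linear encoder has smaller error than $b_{\rm sh}$. If $n\le L$ and $b$ is continuous, then $\mathcal E(A,b,\sigma)=1$.*

We therefore call $n=L+1$ the *minimal dimension*.

**Degree.** Write $|\cdot|$ for the maximum norm on $\mathbb R^n$, and $\operatorname{osc}_I\varphi=\max_I\varphi-\min_I\varphi$. Let $G$ be a continuous map from a compact $n$-dimensional box $B$ to a Hausdorff $n$-manifold. Its degree modulo two is defined at every $x\notin G(\partial B)$ (Dold, 1972). The degree is locally constant in $x$, is invariant under homotopies that avoid $x$ on $\partial B$, and can be computed on any neighborhood of $G^{-1}(x)$. If it is odd, then $x\in G(B)$.

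Borsuk's theorem states that an odd continuous map from a centered cube to $\mathbb R^n$, nonzero on the boundary, has odd degree at zero (Borsuk, 1933). We use this classical consequence.

**Lemma 2 (Odd degree).** *Let $\dim V=n$, let $B=u+[-\rho,\rho]^n$, and let $G:B\to V$ be continuous. If $G(v)\ne G(v')$ whenever $|v-v'|\ge\rho$, then $G$ has odd degree at $G(u)$.*

## 3 Linearization results

**Replacing an encoder by a chord.** Our main result applies to every stable contraction of minimal dimension.

**Theorem 1 (Linearization).** *For every $L\ge1$ and $\theta\in(0,1]$ there is $c=c(L,\theta)>0$ with the following property. Let $A$ be a stable contraction on a space of dimension $L+1$, let $b$ be a continuous encoder, and let $0<\sigma\le1/2$. Suppose that*

$$
\varepsilon:=\mathcal E(A,b,\sigma)\le\frac{c}{\log(1/\sigma)}. \tag{4}
$$

*Then there is $\alpha\in(0,1)$ such that, for $w=\frac12(b(\alpha)-b(-\alpha))$, the vectors $w,Aw,\ldots,A^Lw$ form a basis. Its dual basis $E_0,\ldots,E_L$ satisfies*

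$$
\sum_{r>L}|E_j(A^rw)|+\sigma\|E_j\|\le(1+\theta)\varepsilon,\qquad 0\le j\le L. \tag{5}
$$

*In particular, the linear encoder $x\mapsto xw$ and the linear readouts $E_j$ recover the whole window with error at most $(1+\theta)\varepsilon$.*

The constant $c$ does not depend on $A$, $b$ or the norm. Condition (4) holds for small $\sigma$ whenever the error is bounded by a fixed positive power of $\sigma$.

**Corollary 1 (Equally spaced traces).** *Fix $L$ and let $A_\delta=\operatorname{diag}(0,\delta,\ldots,L\delta)$. If $\delta,\sigma\to0$ with $(\delta+\sigma\delta^{-L})\log(1/\sigma)\to0$, then*

$$
\inf_{b\ \mathrm{continuous}}\mathcal E(A_\delta,b,\sigma)=(1+o(1))(\beta_\delta+a_\delta\sigma).
$$

**Separation from jumps and extra states.** Two constructions, adapted from the digit interleaving and folded curves of Shannon (1949), show that the structural hypotheses cannot be dropped.

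**Theorem 2 (Limits of linearization).**

*(i) Let $n=L+1$. For every $0<\sigma\le1/2$, some diagonal bank with positive eigenvalues and some piecewise constant encoder have error at most $(10n)^n\sigma$. Every stable contraction and encoder of this dimension have error at least $\sigma/(n+1)$.*

*(ii) Let $A$ be a diagonal bank of dimension $L+1$ with $\varepsilon_0=\mathcal E(A,b_{\rm sh},\sigma)\le1/2$. On $A\oplus A$, every linear encoder has error at least $\varepsilon_0$, but some continuous piecewise linear encoder has error at most $3\varepsilon_0^2$.*

## 4 Chords of sums of curves

This section gives the three ingredients of Theorem 1. In its setting, put $n=L+1$ and define

$$
F(u)=\sum_{r=0}^{L}A^rb(u_r),\qquad 
T=\Big\{\sum_{r>L}A^rb(u_r)+\eta:\ |u_r|\le1,\ \|\eta\|\le\sigma\Big\},\qquad D=T-T.
$$

The set $T$ is compact and path-connected. Hence $D$ is path-connected, symmetric, and contains zero. By Lemma 1, for $u,v\in[-1,1]^n$,

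$$
F(v)-F(u)\in D\quad\Longrightarrow\quad|u-v|\le2\varepsilon. \tag{6}
$$

Because the window and the state have equal dimension, a perturbation can be absorbed by changing the window. This lets us iterate (6).

**Lemma 3 (Chaining).** *Let $m\ge1$ and $|u|+2m\varepsilon<1$. If $F(v)-F(u)$ is a sum of $m$ elements of $D$, then $|u-v|\le2m\varepsilon$.*

An arbitrary chord may misrepresent a curve that makes a large excursion near an endpoint. A volume pigeonhole argument finds endpoints that avoid this problem in all directions at once.

**Lemma 4 (Choice of endpoints).** *Let $g$ be a continuous map from $[-1,1]$ to the unit ball of a $d$-dimensional normed space. Let $\xi,\varrho\in(0,1)$ and $0<a_0<\dots<a_K\le1$, where $K\xi^d>d\log(2/\varrho)$. There is $i<K$ such that, for every linear functional $p$, the function $\psi=p\circ g$ satisfies*

$$
\max_{[-a_{i+1},a_{i+1}]}\psi-\max_{[-a_i,a_i]}\psi
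\le\xi\Big(\operatorname{osc}_{[-a_{i+1},a_{i+1}]}\psi+2\varrho\|p\|\Big). \tag{7}
$$

The last ingredient is the core of the proof. For $\alpha>2\gamma>0$ and integers $k\ge-2$, write

$$
I_k=[-\alpha-k\gamma,\ \alpha+k\gamma],\qquad \Lambda=16n^2,\qquad \kappa=\frac1{16n\Lambda^n}.
$$

Call a continuous function $\varphi$ *peaked* if, possibly after replacing it by $-\varphi$, there is $y\in I_{-2}$ with

$$
\max_{I_0}\varphi\le\varphi(y)+\kappa\operatorname{osc}_{I_n}\varphi,\qquad 
\varphi(\pm\alpha)\le\varphi(y)-\tfrac14\operatorname{osc}_{I_n}\varphi. \tag{8}
$$

**Lemma 5 (No simultaneous peaks).** *Let $\dim V=n$, let $f_0,\ldots,f_{n-1}:I_{n+3}\to V$ be continuous, and put $G(u)=\sum_rf_r(u_r)$. Let $h$ be a linear functional. Let $z:[0,1]\to V$ be a path with $z(0)=0$, $h\circ z\ge0$ and $\zeta:=h(z(1))>0$. Suppose that, for all $u,v\in I_{n+3}^n$ and $s\in[0,1]$,*

$$
G(v)-G(u)=z(s),\quad|u-v|\le4\gamma\quad\Longrightarrow\quad|u-v|\le\gamma. \tag{9}
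$$

*Then some $h\circ f_r$ has oscillation greater than $\kappa\zeta$ on $I_n$ and is not peaked.*

For exact interior maxima this would follow quickly from Lemma 2. The difficulty is that the peaks are approximate and may have very different heights. The defect of one peak can exceed the entire oscillation of another curve. We therefore confine the curves in groups, starting with those of largest oscillation.

## 5 Quantitative consequences and optimal spectra

**Joint optimization.** Let $\mathcal E_+(\sigma)$ be the infimum of $\mathcal E(A,b,\sigma)$ over continuous encoders and diagonal banks of dimension $L+1$ with eigenvalues in $[0,1)$. Define $\mathcal E_{\mathbb C}(\sigma)$ in the same way, allowing all diagonal banks of that dimension.

**Theorem 3 (Optimal spectra).** *Fix $L\ge1$ and let $\sigma\to0$. Then, for all sufficiently small $\sigma$,*

$$
(1-o(1))(L+1)\,\sigma^{\frac1{L+1}}\le\mathcal E_+(\sigma)\le e\,(L+1)\,\sigma^{\frac1{L+1}}. \tag{10}
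$$

*Moreover,*

$$
\mathcal E_{\mathbb C}(\sigma)=(1+o(1))\,\frac{2L+1}{L}\Big(\frac{L\sigma}{L+1}\Big)^{\frac{L+1}{2L+1}}. \tag{11}
$$

*The upper bounds are achieved by the shared encoder, with the spectrum $0,\delta,\ldots,L\delta$ in (10) and with scaled roots of unity in (11).*

Both attaining constructions are due to Maruyama (2026). The lower bounds show how little room they leave for improvement. Together with Theorem 2, they give the optimal order of the error with $L+1$ states:

| Spectrum | Linear encoder | Continuous encoder | Arbitrary encoder |
|---|---|---|---|
| Nonnegative | $\sigma^{1/(L+1)}$ | $\sigma^{1/(L+1)}$ | $\sigma$ |
| Complex | $\sigma^{(L+1)/(2L+1)}$ | $\sigma^{(L+1)/(2L+1)}$ | $\sigma$ |

**Neural encoders.** The middle column covers normalized networks with continuous activations, whatever their width, depth or weights. Such a network can imitate the quantizer of Theorem 2(i) outside arbitrarily short intervals. The inputs in those intervals still force the worst-case error back up to (10) or (11). Since a delay has fading memory, these bounds also constrain any operator approximation guarantee that uses $L+1$ states and covers lag $L$.

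**Relation to earlier work.** The closest results are Theorems 6 and 7 of Maruyama (2026), which optimize the readout for the equally spaced spectrum and the shared encoder. They are related to Smolyak's principle that linear readouts are optimal for recovering a linear functional from linear information on a symmetric convex set (see Micchelli and Rivlin, 1977). That principle does not apply to a nonlinear encoder. Borsuk–Ulam arguments do apply to continuous encoders (DeVore et al., 1989), but here the direct argument gives only the dimension bound in Lemma 1.

Orvieto et al. (2024) relate Vandermonde conditioning to the benefit of complex eigenvalues. Ran-Milo et al. (2024) and François et al. (2025) prove lower bounds for approximating delays by linear recurrences. These analyses use linear input maps. Nokkala et al. (2026) allow nonlinear memoryless preprocessing and show that a linear reservoir cannot increase its information processing capacity at a fixed delay. That capacity concerns linear readouts and mean-square error. Akyol et al. (2014) study the linearity of optimal encoders for stochastic zero-delay channels, without a recurrence. Lemma 5 is in the spirit of the horizontal chord theorems of Lévy (1934) and Hopf (1937), which concern a single planar curve.

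## 6 Conclusion

At the minimal state dimension and small error, continuous preprocessing gives no first-order improvement in worst-case recovery of a scalar delay. The conditioning cost of diagonal memory therefore survives joint optimization of the spectrum, the continuous encoder and the readout. The states have enough capacity to avoid this cost, since a quantizer achieves error of order $\sigma$.

We do not know whether the logarithm in (4) is necessary, and the proof does not cover $\sigma=0$ or vector inputs. The first dimension at which linearization fails also remains open. It lies between $L+2$ and $2L+2$.

## A Proofs

**Proof of Lemma 1.** Two histories can produce the same observation exactly when their states are within $2\sigma$. Every readout errs by at least $|u_L-v_L|/2$ on one member of such a pair. Conversely, a readout can return the midpoint of the infimum and supremum of the lag-$L$ values compatible with its observation. This proves (3) with the maximum restricted to $j=L$.

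Feeding $L-j$ further common inputs to two histories moves lag $j$ to lag $L$. It multiplies their state difference by $A^{L-j}$, which does not increase the norm. Including the smaller lags therefore leaves the supremum unchanged.

On a diagonal bank, the encoder $xw$ multiplies coordinate $i$ of the shared state by $w_i$, where $|w_i|\le1$. Every confusable pair stays confusable, so the error cannot decrease.

Finally, suppose that $n\le L$ and $b$ is continuous, and fix the inputs beyond lag $L$. The Borsuk–Ulam theorem gives antipodal windows on the boundary of $[-1,1]^{L+1}$ with equal states. Hence (3) equals one. □

**Proof of Lemma 2.** Consider the homotopy $G(u+v)-G(u-sv)$, for $|v|\le\rho$ and $s\in[0,1]$. It does not vanish when $|v|=\rho$, because its two arguments are then $(1+s)\rho$ apart. At $s=1$ it is odd in $v$, so Borsuk's theorem applies. □

**Proof of Lemma 3.** The case $m=1$ is (6). For $m>1$, write $F(v)-F(u)=d_1+\dots+d_m$ with $d_i\in D$. Take a cube $B\subset[-1,1]^n$ centered at $u$, with radius greater than $2\varepsilon$. By (6) and Lemma 2, $F|_B$ has odd degree at $F(u)$. The connected set $F(u)+D$ misses $F(\partial B)$, again by (6). Thus $F(u)+d_1=F(u')$ for some $u'\in B$, and $|u'-u|\le2\varepsilon$. Apply the induction hypothesis to $u'$ and $v$. □

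**Proof of Lemma 4.** Let $C_i$ be the closed $\varrho$-neighborhood of the convex hull of $g([-a_i,a_i])$. These convex bodies are nested, and

$$
\frac{\operatorname{vol}C_0}{\operatorname{vol}C_K}\ge(\varrho/2)^d>(1-\xi^d)^K.
$$

Hence $\operatorname{vol}C_i>(1-\xi^d)\operatorname{vol}C_{i+1}$ for some $i$. Inequality (7) says that

$$
\max_{C_{i+1}}p-\max_{C_i}p\le\xi\operatorname{osc}_{C_{i+1}}p.
$$

If this failed, shrink $C_{i+1}$ by the factor $\xi$ toward a maximizer of $p$. The resulting body would lie in $C_{i+1}\setminus C_i$ and have volume $\xi^d\operatorname{vol}C_{i+1}$, a contradiction. □

**Proof of Lemma 5.** Write $\varphi_r=h\circ f_r$ and $O_r=\operatorname{osc}_{I_n}\varphi_r$. Suppose that every $\varphi_r$ with $O_r>\kappa\zeta$ is peaked.

Replacing $f_r$ by $-f_r$ preserves (9), as one sees by exchanging $u_r$ and $v_r$. We may therefore assume that each such $\varphi_r$ satisfies (8) without a sign change, at a point $y_r$. For the other indices put $y_r=0$.

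*Step 1: a manifold on which the fibers are small.* On $Q=I_{n+3}^n$, declare $u\sim v$ if $G(u)=G(v)$ and $|u-v|\le\gamma$. This relation is closed, and it is transitive by (9) with $s=0$. The quotient $Y=Q/{\sim}$ is therefore compact and Hausdorff. The quotient map $\pi$ has fibers of diameter at most $\gamma$. Write $G=\bar G\circ\pi$ and $H=h\circ\bar G$, so that

$$
H(\pi(u))=\sum_r\varphi_r(u_r).
$$

For $u\in I_{n+1}^n$, let $B_u\subset Q$ be the closed cube of radius $2\gamma$ centered at $u$. The set $\pi(B_u)$ is a neighborhood of $\pi(u)$, because the compact set $\pi(Q\setminus\operatorname{int}B_u)$ misses $\pi(u)$. By (9), $\bar G$ is injective on $\pi(B_u)$, so it maps this compact set homeomorphically onto $G(B_u)$. By (9) and Lemma 2, $G|_{B_u}$ has odd degree at $G(u)$. In particular, $G(B_u)$ is a neighborhood of $G(u)$.

Let $X\subset Y$ be the open set on which $\bar G$ is a local homeomorphism to $V$. We have shown that $X$ is a Hausdorff $n$-manifold containing $\pi(I_{n+1}^n)$. Computing the degree near a fiber, in the chart $\bar G$, also gives:

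(O) If a box $B\subset I_{n+1}^n$ contains the entire fiber of $\pi(u)$ in its interior, then $\pi|_B$ has odd degree at $\pi(u)$.

*Step 2: grouping the curves.* List the numbers $O_r>\kappa\zeta$ in decreasing order and append $\kappa\zeta$. Cut the list wherever the ratio of consecutive terms exceeds $\Lambda$. Let $J_1,\ldots,J_q$ be the index sets of all blocks except the last, so $0\le q\le n$. For $0\le k\le q$, put

$$
P_k=J_1\cup\dots\cup J_k,\qquad R_k=\sum_{r\notin P_k}O_r,\qquad \Delta_k=R_k+\dots+R_q.
$$

Set $\Delta_{q+1}=0$ and $\epsilon_*=\kappa\zeta/16$. Every term of the last block is at most $\Lambda^n\kappa\zeta$, so

$$
\epsilon_*+R_q\le\zeta/16+n\Lambda^n\kappa\zeta<\zeta. \tag{12}
$$

For $k<q$ and $r\in J_{k+1}$, we have

$$
\sum_{i\in J_{k+1}}O_i\le n\Lambda^nO_r,\qquad R_{k+1}\le nO_r/\Lambda,\qquad \Delta_{k+1}\le nR_{k+1}.
$$

Since $\epsilon_*<O_r/16$, it follows that

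$$
\epsilon_*+\kappa\sum_{i\in J_{k+1}}O_i+R_{k+1}+\Delta_{k+1}
<\Big(\frac1{16}+\frac1{16}+\frac18\Big)O_r=\frac{O_r}4. \tag{13}
$$

*Step 3: the induction.* We construct points $x_k=\pi(u^k)\in X$ with $u^k_r=y_r$ for $r\notin P_k$. Call $u\in Q$ *$k$-central* if $u_r\in I_{n-k}$ for every $r\notin P_k$. Call a path in $X$ *$k$-admissible* if it starts at $x_k$, satisfies $H\ge H(x_k)-\Delta_k$ throughout, and each of its points has a $k$-central preimage. Let $U_k$ be the set of endpoints of such paths. The induction hypothesis is

$$
\pi(u)\in U_k\quad\Longrightarrow\quad u_r\in I_1\ \text{ for all }r\in P_k. \tag{14}
$$

For $k=0$, take $x_0=\pi(y)$. Then (14) is vacuous.

Assume (14) at stage $k\le q$. Consider the points $\pi(u)\in U_k$ with $u_r=y_r$ for all $r\notin P_k$. They include $x_k$. Choose one, $x^*=\pi(u^*)$, for which $H(x^*)$ is at least $H(x_k)$ and within $\epsilon_*$ of the supremum of $H$ over these points.

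We use the following estimate. Suppose that a path in $X$ starts at $x^*$, satisfies $H\ge H(x^*)-\Delta_{k+1}$, and has a $k$-central preimage at each point. If it ends at $\pi(u)$ with $u$ being $k$-central, then

$$
\pi(u)\in U_k,\qquad H(\pi(u))-H(x^*)\le\epsilon_*+\sum_{r\notin P_k}\big(\varphi_r(u_r)-\varphi_r(y_r)\big). \tag{15}
$$

To prove this, precede the path by a $k$-admissible path from $x_k$ to $x^*$. The result is $k$-admissible, which gives the first assertion. By (14), $u\in I_n^n$.

Now move the coordinates outside $P_k$ linearly to their values $y_r$, reaching a point $\hat u$. This segment is $k$-central, maps into $X$, and at no point lowers $H$ by more than $R_k$. Since $\Delta_k=\Delta_{k+1}+R_k$, we get $\pi(\hat u)\in U_k$. The choice of $x^*$ gives $H(\pi(\hat u))\le H(x^*)+\epsilon_*$, which is the second assertion.

*Step 4: confining the next group.* If $k<q$, set $x_{k+1}=x^*$ and

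$$
B=\{u\in I_{n+1}^n:\ u_r\in I_0\text{ for all }r\in J_{k+1}\}.
$$

Every preimage of $x^*$ has its $P_k$-coordinates in $I_1$ and its other coordinates in $I_{-1}$. By (O), $\pi|_B$ has odd degree at $x^*$.

Suppose that a $(k+1)$-admissible path meets $\pi(\partial B)$, and stop it at the first meeting. Before that time the degree remains odd, so every point of the stopped path has a preimage in $B$. Any such preimage is $k$-central. Indeed, its $J_{k+1}$-coordinates lie in $I_0$, and it is within $\gamma$ of a $(k+1)$-central point.

Thus (15) applies to a preimage $u\in\partial B$ of the endpoint. By (14) and centrality, all coordinates of $u$ lie in $I_n$. Hence $u_r=\pm\alpha$ for some $r\in J_{k+1}$. Combining (8), (13) and (15),

$$
H(\pi(u))-H(x^*)\le\epsilon_*-\frac{O_r}4+\kappa\sum_{i\in J_{k+1}}O_i+R_{k+1}<-\Delta_{k+1}.
$$

This contradicts admissibility.

Every $(k+1)$-admissible path therefore avoids $\pi(\partial B)$ and stays in $\pi(B)$. As above, its preimages in $B$ are $k$-central, so (15) puts its endpoint in $U_k$. Every preimage of that endpoint has its $P_k$-coordinates in $I_1$ by (14). Its $J_{k+1}$-coordinates also lie in $I_1$, because fibers have diameter at most $\gamma$. This proves (14) at stage $k+1$.

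*Step 5: the final ascent.* At stage $k=q$, we have $u^*\in I_1^n$. By (9), the path $G(u^*)+z(s)$ misses $G(\partial B_{u^*})$. It starts at a point of odd degree, so it lies in $G(B_{u^*})$.

Lift this path by the homeomorphism of Step 1. The lift starts at $x^*$ and satisfies $H\ge H(x^*)$. By (9), each of its points has a preimage within $\gamma$ of $u^*$. These preimages are $q$-central and belong to $I_{n+1}^n$, so the lift lies in $X$. Its total rise is $\zeta$. Estimate (15) now gives $\zeta\le\epsilon_*+R_q$, contradicting (12). □

**Proof of Theorem 1.** Continuity of $b$ and $\sigma>0$ imply $\varepsilon>0$, by (3). With $n=L+1$, put

$$
\xi=\frac\kappa2,\qquad M=\Big\lceil\frac{14}{\kappa^2}\Big\rceil,\qquad 
\ell=\frac\theta8,\qquad\gamma=\frac{6(M+2)\varepsilon}{\theta},\qquad\varrho=\sigma\varepsilon.
$$

*Choice of the chord.* Let $K=\lfloor\ell/((n+2)\gamma)\rfloor$ and $a_i=1-2\ell+i(n+2)\gamma$ for $0\le i\le K$. Under (4), both $\varepsilon$ and

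$$
\varepsilon\log(2/\varrho)=\varepsilon\log(1/\sigma)+\varepsilon\log(2/\varepsilon)
$$

tend uniformly to zero as $c\to0$. We can therefore choose $c(L,\theta)$ so that

$$
\varepsilon\le\tfrac12,\qquad8\gamma<\ell,\qquad K\xi^{n+1}>(n+1)\log(2/\varrho).
$$

Apply Lemma 4 to the graph $g(s)=(s,b(s))$, with norm $\max\{|s|,\|v\|\}$ on $\mathbb R\times V$. For the resulting index $i$, set $\alpha=a_i+2\gamma$. Then

$$
I_{-2}=[-a_i,a_i],\qquad I_n=[-a_{i+1},a_{i+1}],\qquad I_{n+3}\subset[-1+\ell/2,\,1-\ell/2].
$$

Let $w=\frac12(b(\alpha)-b(-\alpha))$, so $\|w\|\le1$.

*Claim.* For every $0\le j\le L$, $t\in D$ and $0\le\nu\le1/(2(1+\theta)\varepsilon)$, the vectors

$$
A^rw\quad(0\le r\le L,\ r\ne j),\qquad A^jw-\nu t \tag{16}
$$

are linearly independent.

Suppose instead that a nonzero functional $h$ annihilates them. Put $\omega=\operatorname{osc}_Th$. Since $T$ contains a ball of radius $\sigma$, we have $\omega\ge2\sigma\|h\|>0$. Also $|h|\le\omega$ on $D$. Put $\mu=\nu/\alpha$. Since $\alpha\ge1-\theta/4$,

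$$
2\varepsilon\mu\le\frac1{(1+\theta)(1-\theta/4)}\le\frac1{1+\theta/2}\le1-\frac\theta3. \tag{17}
$$

*Tilting one curve.* Write $t=t_1-t_0$ with $t_0,t_1\in T$, and choose a path $\chi:[0,1]\to T$ from $t_0$ to $t_1$. Define a continuous map $\tau:\mathbb R\to V$ by

$$
\tau(k+s)=kt+\chi(s)-t_0,\qquad k\in\mathbb Z,\quad s\in[0,1].
$$

Splitting at integers shows that $\tau(x)-\tau(x')$ is a sum of at most $|x-x'|+2$ elements of $D$. Moreover, $|h(\tau(x)-xt)|\le2\omega$. Define

$$
f_r(s)=A^rb(s)-\mathbf 1_{\{r=j\}}\tau(\mu s),\qquad G(u)=\sum_{r=0}^Lf_r(u_r).
$$

Next take a path in $T$ from a minimizer of $h$ to a maximizer. Concatenate $M$ translates of it, starting at zero, to obtain a path $z$. Each $z(s)$ is a sum of $M$ elements of $D$. We have $h\circ z\ge0$ and $\zeta=h(z(1))=M\omega$.

To verify (9), suppose that $G(v)-G(u)=z(s)$ and $|u-v|\le4\gamma$, with $u,v\in I_{n+3}^n$. Then $F(v)-F(u)$ is a sum of $m$ elements of $D$, where $1\le m\le M+2+\mu|u-v|$. By (17),

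$$
2m\varepsilon\le\Big(1-\frac\theta3\Big)|u-v|+\frac\theta3\gamma\le4\gamma<\frac\ell2.
$$

Lemma 3 applies and gives $|u-v|\le2m\varepsilon$. The first inequality in the display then yields $|u-v|\le\gamma$.

*Verifying the peaks.* Put $\varphi_r=h\circ f_r$, $O_r=\operatorname{osc}_{I_n}\varphi_r$, and

$$
\psi_r(s)=h(A^rb(s))-\mathbf 1_{\{r=j\}}\mu s\,h(t).
$$

Then $|\varphi_r-\psi_r|\le2\omega$. Since $h$ annihilates (16), we have $\psi_r(\alpha)=\psi_r(-\alpha)$. Furthermore, $\psi_r=p\circ g$ for a functional with

$$
\|p\|\le\|h\|+\mu\omega\le\frac\omega{2\sigma}+\frac\omega{2\varepsilon},
$$

so $2\varrho\|p\|\le\omega$.

Change the signs of both $\psi_r$ and $\varphi_r$ if necessary, so that

$$
\max_{I_n}\psi_r-\psi_r(\pm\alpha)\ge\tfrac12\operatorname{osc}_{I_n}\psi_r\ge O_r/2-2\omega.
$$

Let $y$ maximize $\psi_r$ on $I_{-2}$. Lemma 4 gives

$$
\max_{I_n}\psi_r-\psi_r(y)\le\xi(O_r+5\omega)\le\xi O_r+\omega.
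$$

Consequently,

$$
\max_{I_0}\varphi_r-\varphi_r(y)\le\xi O_r+5\omega,\qquad
\varphi_r(y)-\varphi_r(\pm\alpha)\ge(\tfrac12-\xi)O_r-7\omega.
$$

If $O_r>\kappa\zeta=\kappa M\omega$, then $7\omega\le\kappa O_r/2$, and these bounds imply (8). Every such $\varphi_r$ is therefore peaked. This contradicts Lemma 5 and proves the claim.

*The linear readout.* Taking $\nu=0$ shows that $w,\ldots,A^Lw$ is a basis. In this basis, the determinant of (16) is $\pm(1-\nu E_j(t))$. Applying the claim to $t$ and $-t$, for all permitted $\nu$, gives

$$
|E_j(t)|<2(1+\theta)\varepsilon\qquad\text{for all }t\in D.
$$

For any signs $s_r\in\{-1,1\}$ and any $\|\eta\|\le\sigma$, the set $D$ contains

$$
2\sum_{r>L}s_rA^rw+2\eta.
$$

To see this, use the tails $(s_r\alpha)_{r>L}$ and $(-s_r\alpha)_{r>L}$, with noises $\eta$ and $-\eta$. Maximizing $E_j$ over these vectors proves (5). Finally, the left side of (5) bounds the error of $E_j$ at lag $j$ for the encoder $x\mapsto xw$. □

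**Proof of Corollary 1.** By (1), the shared encoder eventually has error $\beta_\delta+a_\delta\sigma$, which is $O_L(\delta+\sigma\delta^{-L})$. Fix $\theta\in(0,1]$. Any continuous encoder with smaller error $\varepsilon$ eventually satisfies (4). Theorem 1 then gives a linear encoder with error at most $(1+\theta)\varepsilon$. By Lemma 1 and (1), $(1+\theta)\varepsilon\ge\beta_\delta+a_\delta\sigma$. Let $\theta\to0$. □

**Proof of Theorem 2.** (i) Put $q=\lfloor\sigma^{-1/n}/(5n)\rfloor$. If $q=0$, the claimed upper bound exceeds one and is trivial. Otherwise let $\delta=1/(4nq)$, so that $\delta^n>\sigma$, and use the eigenvalues $\delta,2\delta,\ldots,n\delta$. Divide $[-1,1]$ into $q^n$ equal intervals. Let $b$ assign to them the distinct vectors of $\{0,1/q,\ldots,(q-1)/q\}^n$.

Suppose that $u_L$ and $v_L$ lie in different intervals. In some coordinate, the encoded histories first differ at a lag $r\le L$. If $\lambda\in[\delta,1/(4q)]$ is the eigenvalue of this coordinate, the states differ there by at least

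$$
\lambda^r\Big(\frac1q-\frac\lambda{1-\lambda}\Big)\ge\frac{\delta^L}{2q}=2n\delta^n>2\sigma.
$$

The observation therefore determines the interval containing $u_L$. Returning its midpoint gives error at most $q^{-n}\le(10n)^n\sigma$.

For the lower bound, take $N=\lfloor n/\sigma\rfloor+2$ equally spaced inputs from $-1$ to $1$, and fix the tail beyond lag $L$. If the error were less than $1/(N-1)$, Lemma 1 would give $N^n$ states more than $2\sigma$ apart in a ball of radius $n$. Comparing volumes would give $N\le1+n/\sigma$, which is false. Hence the error is at least $1/(N-1)\ge\sigma/(n+1)$.

(ii) The shared encoders on $A$ and $A\oplus A$ have the same confusable pairs. Lemma 1 gives the lower bound for linear encoders.

In $[-1,1]^2$, draw $\lfloor2/(3\varepsilon_0)\rfloor+1$ vertical segments of length two at spacing $3\varepsilon_0$. Join consecutive segments alternately at the top and bottom. The resulting arc has length at least $4/(3\varepsilon_0)$. Parametrize it at constant speed by $(p_1(x),p_2(x))$, $x\in[-1,1]$, and set

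$$
b(x)=(p_1(x)\mathbf 1,\ p_2(x)\mathbf 1).
$$

For confusable histories, Lemma 1 applied to each copy of $A$ gives $|p_i(u_L)-p_i(v_L)|\le2\varepsilon_0$ for $i=1,2$. The two points of the arc therefore lie on the same segment or on adjacent segments, at arc distance at most $4\varepsilon_0$. Thus $|u_L-v_L|\le6\varepsilon_0^2$, and the midpoint readout has error at most $3\varepsilon_0^2$. □

**Proof of Theorem 3.** *Upper bounds.* For the equally spaced spectrum, put $y=(L+1)\delta/2$. As $\delta\to0$,

$$
\beta_\delta=(1+o(1))Ly,\qquad a_\delta=\frac{(L+1)^L}{L!\,y^L}\le(e/y)^L.
$$

Taking $y=(e^L\sigma)^{1/(L+1)}$ in (1) gives error at most $(1+o(1))(L+1)y$. For small $\sigma$ this is below the upper bound in (10).

For the circular spectrum, take $\lambda_k=\rho e^{2\pi\mathrm ik/n}$, where $n=L+1$. With the shared encoder, the readout $s\mapsto n^{-1}\sum_k\lambda_k^{-L}s_k$ has norm at most $\rho^{-L}$. On the noiseless state it returns $\sum_{m\ge0}\rho^{mn}u_{L+mn}$. Its error is therefore at most $\rho^n/(1-\rho^n)+\sigma\rho^{-L}$. Differentiation gives

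$$
\min_{\rho>0}\big(\rho^{L+1}+\sigma\rho^{-L}\big)=\frac{2L+1}{L}\Big(\frac{L\sigma}{L+1}\Big)^{\frac{L+1}{2L+1}}. \tag{18}
$$

The minimizer tends to zero with $\sigma$, proving the upper bound in (11).

*Reduction to a linear encoder.* Fix $\theta\in(0,1]$. For both lower bounds it suffices to consider models with error $\varepsilon\le e(L+1)\sigma^{1/(L+1)}$. For small $\sigma$, all of these satisfy (4). Take $w$ and $E=E_L$ from Theorem 1, and put $d_r=E(A^rw)$ and $\beta=\sum_{r>L}|d_r|$. Then

$$
\beta+\sigma\|E\|\le(1+\theta)\varepsilon. \tag{19}
$$

In particular, $\beta\to0$ uniformly over these models. Since $d_0=\dots=d_{L-1}=0$ and $d_L=1$, the Cayley–Hamilton theorem gives

$$
1+\sum_{k\ge1}d_{L+k}z^k=\prod_{i=0}^L(1-\lambda_iz)^{-1}. \tag{20}
$$

Maruyama (2026) uses this identity for the equally spaced spectrum.

*Nonnegative spectra.* Let $\lambda_0$ be the smallest eigenvalue and put $s=\sum_i\lambda_i$. By (20), $\beta\ge d_{L+1}=s$. The polynomial $p(z)=\prod_{i=1}^L(z-\lambda_i)$ is monic of degree $L$, so $E(p(A)w)=1$. Also

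$$
\|p(A)\|=|p(\lambda_0)|\le\prod_{i=1}^L\lambda_i\le(s/L)^L.
$$

Thus $s>0$ and $\|E\|\ge(L/s)^L$. By (19) and the arithmetic–geometric mean inequality,

$$
(1+\theta)\varepsilon\ge s+\sigma(L/s)^L\ge(L+1)\sigma^{1/(L+1)}.
$$

*Complex spectra.* Let $\rho=\max_i|\lambda_i|$. The identity $E(A^Lw)=1$ gives $\rho>0$ and $\|E\|\ge\rho^{-L}$. Invert (20) by a geometric series. The nonconstant coefficients of $\prod_i(1-\lambda_iz)$ then have absolute sum at most $\beta/(1-\beta)$. These are also the nonleading coefficients of the characteristic polynomial. Evaluating that polynomial at an eigenvalue of modulus $\rho<1$ gives $\rho^{L+1}\le\beta/(1-\beta)$. Hence

$$
(1+\theta)\varepsilon\ge(1-\beta)\big(\rho^{L+1}+\sigma\rho^{-L}\big).
$$

Apply (18). Letting first $\sigma\to0$ and then $\theta\to0$ proves both lower bounds. □
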